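\documentclass[notitlepage]{report}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ev}{\mathsf E}
\newcommand{\arb}{\mathsf{ARB}\,}
\newcommand{\rms}{\mathsf{RMS}\,}
\newcommand{\T}{\mathscr T}
\newcommand{\G}{\mathscr G}
\newcommand{\N}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}

\title{Conversion gain estimation with arbitrarily small bias, and its price in variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring the conversion gain of a pixel requires an estimate of $\tau=(\kappa_1-\kappa_2)^{-1}$, the reciprocal difference of two normal variances. Hendrickson constructed an estimator of $\tau$ with relative bias $\zeta^\nu$, where $\zeta=\kappa_2/\kappa_1$ and the exponent $\nu$ is capped by the sample size. We remove the cap. For every $\nu$ and every $h>0$ we give an explicit finite-variance estimator with relative bias $\zeta^\nu e^{-h\log^2\zeta}$. In large samples it lowers the bias by an exponential factor with no first-order increase in mean squared error. At fixed sample sizes we determine the cost of small bias over all estimators based on the two sample variances. The least relative root mean squared error compatible with bias at most $\zeta^\nu$ is $4^\nu e^{\Theta(\nu^{1/3})}$. For bias at most $\varepsilon$ on $(0,\zeta_0]$ we find its exact asymptotics, constant included; the power of $1/\varepsilon$ is $\arcsin\sqrt{\zeta_0}/\arccos\sqrt{\zeta_0}$. We also prove Hendrickson's conjecture that $\tau$ has no unbiased estimator.
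\end{abstract}

\tableofcontents

\chapter{Introduction}

In the photon transfer method \cite{Janesick}, a pixel is read $n_1$ times under illumination and $n_2$ times in the dark. Its conversion gain is
\[
g=\frac{\mu_{\mathrm p}}{\kappa_1-\kappa_2},
\]
where $\mu_{\mathrm p}$ is the difference of the two population means and $\kappa_1>\kappa_2$ are the two population variances. The gain converts other sensor measurements into electrons, so they inherit its bias. Averaging over pixels or over repeated experiments does not remove this error.

For normal noise the sample means are independent of the sample variances, and the difficulty lies in estimating $\tau=(\kappa_1-\kappa_2)^{-1}$. Put $\alpha_i=(n_i-1)/2$ and $\zeta=\kappa_2/\kappa_1$. The main theorem of Hendrickson \cite[Thm.~4]{H21} provides a hypergeometric estimator $\T_\nu$ with
\begin{equation}\label{eq:H}
\ev\T_\nu=(1-\zeta^\nu)\,\tau,\qquad -\alpha_2<\Re\nu<\alpha_1 .
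\end{equation}
Its variance is shown to be finite when $\alpha_1+\alpha_2>2$ and $-\alpha_2<2\nu<\alpha_1$ \cite[Thm.~9]{H21}. In that range the relative bias at any $\zeta<1$ stays above $\zeta^{\alpha_1/2}$. We show that this floor can be removed, and we find the limits that apply to all estimators.

Sections \ref{sec:prelim} and \ref{sec:previous} fix notation and review earlier work. Chapter \ref{ch:tau} first rules out unbiased estimation and then establishes four results.
\begin{enumerate}
\item[(1)] An explicit estimator $\T_{\nu,h}$ has mean $(1-\zeta^\nu e^{-h\log^2\zeta})\tau$, with no restriction on $\nu$ (Theorem \ref{thm:est}).
\item[(2)] In large samples, $\T_{\nu,h}$ has exponentially less bias than $\T_\nu$ and asymptotically no more mean squared error, uniformly in $0\le\nu<\alpha_1/2$ (Theorem \ref{thm:large}).
\item[(3)] At fixed sample sizes, the best estimator with relative bias at most $\zeta^\nu$ has relative error $4^\nu e^{\Theta(\nu^{1/3})}$ (Theorem \ref{thm:power}).
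\item[(4)] The least relative error under a constant bias tolerance $\varepsilon$ is determined up to a factor $1+o(1)$ as $\varepsilon\to0$ (Theorem \ref{thm:flat}).
\end{enumerate}
Chapter \ref{ch:gain} returns to the conversion gain.

\section{Mathematical preliminaries}\label{sec:prelim}

The sample variances $Y_1,Y_2$ are independent gamma variables with known shapes $\alpha_i$ and means $\kappa_i$. We set
\[
X_i=\alpha_iY_i,\qquad A=\alpha_1+\alpha_2,\qquad \gamma=A-2,
\]
so that $\ev X_i^s=\kappa_i^s\,\Gamma(\alpha_i+s)/\Gamma(\alpha_i)$ for $\Re s>-\alpha_i$. An estimator is a measurable function of $(Y_1,Y_2)$. For $0<\zeta<1$ its absolute relative bias and relative root mean squared error are
\[
\arb T(\zeta)=\sup\left|\frac{\ev T}{\tau}-1\right|,\qquad
\rms T(\zeta)=\sup\left(\ev\left|\frac T\tau-1\right|^2\right)^{1/2},
\]
with suprema over all $(\kappa_1,\kappa_2)$ such that $\kappa_2/\kappa_1=\zeta$. For $\T_\nu$ and for every estimator constructed here, the quantities under the suprema depend on $\zeta$ alone. The Cram\'er--Rao bound for the relative variance is
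\[
I(\zeta)=\frac1{(1-\zeta)^2}\left(\frac1{\alpha_1}+\frac{\zeta^2}{\alpha_2}\right).
\]

Let $\Omega=\mathbb C\setminus(-\infty,0]$. Its points are written $w=re^{i\psi}$ with $|\psi|<\pi$, and powers and logarithms of $w$ are principal. The letters $c,C$ denote positive constants that may change from line to line.

When $\alpha_1,\alpha_2>1$, let $Z_1,Z_2$ be independent points of the unit disc with densities $\pi^{-1}(\alpha_i-1)(1-|z|^2)^{\alpha_i-2}$, and put $V_i=1+Z_i$. Then $V_2/V_1\in\Omega$. Direct integration and Gauss's formula for ${}_2F_1(j,j;\alpha_1;1)$ give
\begin{equation}\label{eq:mom}
\begin{gathered}
\mathsf P(|Z_i|>d)=(1-d^2)^{\alpha_i-1},\qquad
\ev|Z_i|^{2j}=\frac{j!}{(\alpha_i)_j},\\
\ev|V_1|^{-2j}=\frac{\Gamma(\alpha_1)\Gamma(\alpha_1-2j)}{\Gamma(\alpha_1-j)^2}\qquad(\alpha_1>2j).
\end{gathered}
\end{equation}

We use two standard forms of the Phragm\'en--Lindel\"of principle \cite{Ransford}. First, let a function be holomorphic and $O(e^{C(\Im\theta)^2})$ in a vertical strip. If its modulus has upper limit at most $1$ at every boundary point, then it is bounded by $1$. Second, let $v$ be subharmonic and continuous on $0\le\Re\theta\le x$, zero on the left edge, and $O(1+|\Im\theta|)$. Then for $0<\theta_0<x$,
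\begin{equation}\label{eq:poisson}
v(\theta_0)\le\frac{\theta_0}{x}\int_{\mathbb R}v(x+iy)\,p_x(y)\dd y,\qquad
p_x(y)=\frac{\sin(\pi\theta_0/x)}{2\theta_0\left(\cosh\frac{\pi y}x+\cos\frac{\pi\theta_0}x\right)},
\end{equation}
and $p_x$ is a probability density.

\section{Previous work}\label{sec:previous}

The closest work is \cite{H21}. Besides \eqref{eq:H}, it shows that an unbiased estimator of $\tau$ would have infinite variance for $1/2<\zeta<2$, and it conjectures that none exists. The idea of prescribing a bias profile also comes from that paper, although there a constant profile is obtained by letting $\nu$ depend on the unknown $\zeta$. Hendrickson, Haefner and Preece \cite{HHP} later analyzed the plug-in estimator, which has no moments, by means of pseudomoments. For the reciprocal of a positive normal mean, an unbiased estimator does exist and has infinite variance; see Voinov \cite{Voinov} and Bhagwat and Marchand \cite{BM}.

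Doss and Sethuraman \cite{DS} showed under general conditions that, in the absence of an unbiased estimator, driving the bias to zero makes the variance diverge. Theorems \ref{thm:power} and \ref{thm:flat} give the rate of divergence in the present problem. We know of no earlier rate for it.

Several of our tools are borrowed. Lemma \ref{lem:iso} is Bargmann's Laguerre transform \cite{Bargmann}; for $\T_\nu$ it yields the series in \cite[Thm.~9]{H21}. The averaging in Lemma \ref{lem:red} is the Hunt--Stein device. Three-lines and harmonic-measure arguments have been used to balance bias and variance in population recovery \cite{MS,PSW} and in high-dimensional regression \cite{Lu}. Related power laws govern analytic continuation \cite{GH,Trefethen}. The harmonic majorant in Lemma \ref{lem:four} follows the pattern of potential theory with an external field \cite{ST}, and the constant in Theorem \ref{thm:flat} is found by the method of Szeg\H o and Widom \cite{Widom}.

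\chapter{Bias Reduction for the Reciprocal Difference of Variances}\label{ch:tau}

Some bias is unavoidable. The following proposition proves \cite[Conj.~1]{H21}, even when the order of the variances is known. It uses the usual analyticity argument for exponential families (compare \cite[Thm.~1]{BM}).

\begin{proposition}\label{prop:none}
For any $\alpha_1,\alpha_2>0$, no estimator is unbiased for $\tau$ on a nonempty open set of pairs $(\kappa_1,\kappa_2)$.
\end{proposition}

\begin{proof}
Suppose $T$ is unbiased near $(\kappa_1,\kappa_2)$. By symmetry assume $\kappa_1>\kappa_2$. Integrability at this point makes $F(\lambda)=\ev_{(1/\lambda,\kappa_2)}T$ holomorphic on $\Re\lambda>1/\kappa_1$, since it is $\lambda^{\alpha_1}$ times a Laplace transform. The identity $(1-\kappa_2\lambda)F(\lambda)=\lambda$ holds on an interval and hence on this half-plane. It fails at $\lambda=1/\kappa_2$.
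\end{proof}

\section{The estimator $\T_{\nu,h}$}

For $\nu\in\mathbb C$, $h>0$ and $-1<\Re s<0$, define
\[
M_{\nu,h}(s)=\int_{\mathbb R}\frac{1-e^{\nu t-ht^2}}{1-e^t}\,e^{-st}\dd t .
\]

\begin{theorem}\label{thm:est}
Let $A>1$, $\nu\in\mathbb C$ and $h>0$. The integral
\[
\T_{\nu,h}=\frac{\Gamma(\alpha_1)\Gamma(\alpha_2)}{2\pi i\,X_1}
\int_{\Re s=-\alpha_2/A}\frac{M_{\nu,h}(s)}{\Gamma(\alpha_1-1-s)\Gamma(\alpha_2+s)}\left(\frac{X_2}{X_1}\right)^{s}\dd s
\]
converges absolutely and is real when $\nu$ is real. Its absolute moments of all positive orders less than $A$ are finite, and for all $\kappa_1\ne\kappa_2$,
\[
\ev\T_{\nu,h}=\frac{1-\zeta^\nu e^{-h\log^2\zeta}}{\kappa_1-\kappa_2}.
\]
In particular, if $A>2$ the variance is finite for every $\nu$.
\end{theorem}

\begin{proof}
The function $\mu(t)=(1-e^{\nu t-ht^2})/(1-e^t)$ is holomorphic for $|\Im t|<2\pi$. It satisfies $|\mu(t)|\le C\min(1,e^{-\Re t})$ for $|\Im t|\le3\pi/2$. Put $\sigma=-\alpha_2/A$. Moving the line of integration to $\Im t=\pm3\pi/2$ gives
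\[
|M_{\nu,h}(\sigma+iy)|\le Ce^{-3\pi|y|/2}.
\]
By Stirling's formula, the reciprocal gamma factors together grow at most like a power of $|y|$ times $e^{\pi|y|}$. The integral therefore converges absolutely, and
\[
|\T_{\nu,h}|\le CX_1^{-\alpha_1/A}X_2^{-\alpha_2/A}.
\]
This gives the moment claim and justifies Fubini's theorem. Taking expectations under the integral cancels all the gamma factors. What remains is
\[
\frac1{2\pi\kappa_1}\int_{\mathbb R}M_{\nu,h}(\sigma+iy)\,\zeta^{\sigma+iy}\dd y=\frac{\mu(\log\zeta)}{\kappa_1},
\]
by Fourier inversion. Reality for real $\nu$ follows from conjugate symmetry.
\end{proof}

\section{Second moments}

For the rest of this chapter we assume $\alpha_1>2$ and $\alpha_2>1$, that is, $n_1\ge6$ and $n_2\ge4$. Estimators of $\tau$ are now real-valued. We first express the second moment of an estimator through its mean function.

\begin{lemma}\label{lem:iso}
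Fix $\kappa=(\kappa_1,\kappa_2)$ and let $D_\kappa=\{\kappa'\in\mathbb C^2:|\kappa_i'-\kappa_i|<\kappa_i,\ i=1,2\}$. The map sending $T$ to $F(\kappa')=\ev_{\kappa'}T$ is an isometry of $L^2(\mathsf P_\kappa)$ onto the holomorphic functions on $D_\kappa$ with
\[
\|F\|_\kappa^2:=\ev|F(\kappa_1V_1,\kappa_2V_2)|^2<\infty .
\]
If $F(\kappa_1(1+z_1),\kappa_2(1+z_2))=\sum c_{jk}z_1^jz_2^k$, then
\begin{gather}
\|F\|_\kappa^2=\sum_{j,k\ge0}\frac{j!\,k!}{(\alpha_1)_j(\alpha_2)_k}|c_{jk}|^2,\label{eq:parseval}\\
|F(\kappa_1(1+z_1),\kappa_2(1+z_2))|\le\|F\|_\kappa\prod_{i=1}^2(1-|z_i|^2)^{-\alpha_i/2}.\label{eq:point}
\end{gather}
\end{lemma}

\begin{proof}
For one gamma variable of shape $\alpha$, the ratio of the densities with scales $\kappa(1+z)$ and $\kappa$ is
\[
(1+z)^{-\alpha}\exp\frac{xz}{\kappa(1+z)}=\sum_{j\ge0}(-z)^jL_j^{(\alpha-1)}(x/\kappa),\qquad|z|<1 .
\]
These Laguerre polynomials form a complete orthogonal system with squared norms $(\alpha)_j/j!$, so the series converges in $L^2$. Hence
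\[
c_{jk}=(-1)^{j+k}\,\ev_\kappa\big[T\,L_j^{(\alpha_1-1)}(X_1/\kappa_1)\,L_k^{(\alpha_2-1)}(X_2/\kappa_2)\big].
\]
By Parseval's identity, $\ev_\kappa|T|^2$ is the series in \eqref{eq:parseval}, and every array for which that series converges comes from some $T$. The series equals $\|F\|_\kappa^2$ by \eqref{eq:mom} and rotation invariance. Cauchy--Schwarz gives \eqref{eq:point}.
\end{proof}

\begin{definition}
A \emph{bias function} is a holomorphic function $B$ on $\Omega$ that is real on $(0,\infty)$ and has $B(1)=1$. We put
\[
m_B(w)=\frac{1-B(w)}{1-w},\qquad
\N_\zeta(B)=(1-\zeta)\left(\ev\frac{|m_B(\zeta V_2/V_1)|^2}{|V_1|^2}\right)^{1/2}.
\]
\end{definition}

\begin{lemma}\label{lem:red}
Fix $\zeta_*\in(0,1)$.
\begin{enumerate}
\item[(i)] For every bounded bias function $B$ there is an estimator $T$ with $\ev T=(1-B(\zeta))\tau$ and $\ev(T/\tau)^2=\N_\zeta(B)^2$ for all $\kappa_1>\kappa_2$. Moreover $\N_\zeta(B)\le C\sup_\Omega|B|$, with $C$ depending only on $\alpha_1$.
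\item[(ii)] If $\rms T(\zeta_*)<\infty$, there is a bias function $B$ with $|B(\zeta)|\le\arb T(\zeta)$ on $(0,1)$ and $\N_{\zeta_*}(B)\le1+\rms T(\zeta_*)$.
\item[(iii)] With $C$ depending only on $\alpha_1,\alpha_2,\zeta_*$, every bias function satisfies
\[
|B(re^{i\psi})|\le C\,(1+\N_{\zeta_*}(B))\,(r+1/r)^{A/2}(\pi-|\psi|)^{-A}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi=\{\Re\kappa_1'>0,\ \Re\kappa_2'>0\}$ and $\kappa^*=(1,\zeta_*)$. For a bias function $B$, the function $F_B(\kappa')=m_B(\kappa_2'/\kappa_1')/\kappa_1'$ is holomorphic on $\Pi$, and $\|F_B\|_\kappa=\tau\N_\zeta(B)$ when $\kappa_1>\kappa_2$.

(i) The maximum principle on $|w-1|\le1/2$ gives $|m_B|\le2(1+\sup|B|)\le4\sup|B|$ on $\Omega$. With \eqref{eq:mom} this bounds $\N_\zeta(B)$. For each $\kappa$, Lemma \ref{lem:iso} supplies a real $T\in L^2(\mathsf P_\kappa)$ with mean $F_B$ on $D_\kappa$. Any two of these have equal means at all sufficiently small positive $\kappa'$. By uniqueness of Laplace transforms they agree almost everywhere.

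(ii) Let $R=1+\rms T(\zeta_*)$. The bidiscs $D_{s\kappa^*}$ increase to $\Pi$ as $s\to\infty$, so the mean function $F$ of $T$ is holomorphic on $\Pi$. The functions $F_t(\kappa')=tF(t\kappa')$ satisfy, for all $s,t>0$,
\begin{equation}\label{eq:scaled}
\|F_t\|_{s\kappa^*}\le\frac{R}{s(1-\zeta_*)},\qquad|1-(1-\zeta)F_t(1,\zeta)|\le\arb T(\zeta).
\end{equation}
By \eqref{eq:point} they are locally uniformly bounded on $\Pi$. Hence the averages $G_L=L^{-1}\int_0^LF_{e^u}\dd u$ converge locally uniformly to some $G$ along a sequence $L\to\infty$. Convexity and Fatou's lemma show that $G$ also satisfies \eqref{eq:scaled}.

For fixed $t>0$ we have $tG_L(t\kappa')-G_L(\kappa')=O(1/L)$, so $G$ is homogeneous of degree $-1$. Set $m(w)=w^{-1/2}G(w^{-1/2},w^{1/2})$ and $B=1-(1-w)m$ on $\Omega$. Then $G=F_B$ at positive arguments, and therefore on $\Pi$. This $B$ has the stated properties.

(iii) Put $r'=r/\zeta_*$ and $b=\cos(\psi/2)$. Apply \eqref{eq:point} to $F_B$ at $\kappa^*$, with
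\[
1+z_1=\frac{b\,e^{-i\psi/2}}{1+r'},\qquad1+z_2=\frac{b\,r'e^{i\psi/2}}{1+r'} .
\]
Here $1-|z_i|^2=|1+z_i|\,(2b-|1+z_i|)\ge b\,|1+z_i|$. We obtain
\[
|m_B(re^{i\psi})|\le\|F_B\|_{\kappa^*}\,b^{-A}(1+r')^{A/2-1}(r')^{-\alpha_2/2},
\]
and the claim follows from $b\ge(\pi-|\psi|)/\pi$.
\end{proof}

The norm $\N_\zeta$ is an area integral over $\Omega$. The next lemma gives bounds on its weight that become exact at the cut.

\begin{lemma}\label{lem:weight}
There is a function $\rho$ such that, for all measurable $\varphi\ge0$,
\[
\ev\frac{\varphi(V_2/V_1)}{|V_1|^2}=\iint\varphi(re^{i\psi})\,\rho(r,\psi)\,\frac{\mathrm dr\dd\psi}{r}.
\]
For $\psi\neq0$ it satisfies $\rho_0\le\rho\le|\sin(\psi/2)|^{-2\gamma}\rho_0$, where
\[
\rho_0(r,\psi)=K\,|\sin\psi|^{2\gamma-1}\frac{r^{\alpha_2}}{(1+r)^\gamma},\qquad
K=\frac{2^{2\gamma-2}\,\Gamma(\alpha_1)\Gamma(\alpha_2)\Gamma(\gamma)}{\pi^2\,\Gamma(2\gamma)} .
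\]
\end{lemma}

\begin{proof}
The computation is in Appendix \ref{app:weight}.
\end{proof}

\section{Comparison with $\T_\nu$ for large $\alpha_1$ and $\alpha_2$}

Each $\T_{\nu,h}$ has less bias than $\T_\nu$. We now show that $h$ can be taken proportional to the sample size at no first-order cost.

\begin{theorem}\label{thm:large}
Fix $\zeta_0\in(0,1)$ and $a\in(0,1/2]$. There are $\eta,c>0$ such that the following holds with $h=\eta A$. As $A\to\infty$ with $\min(\alpha_1,\alpha_2)\ge aA$, uniformly in $0\le\nu<\alpha_1/2$ and $0<\zeta\le\zeta_0$,
\begin{align}
\arb\T_{\nu,h}&=e^{-\eta A\log^2\zeta}\,\arb\T_\nu,\label{eq:L1}\\
\rms\T_{\nu,h}&\le(1+o(1))\sqrt{I(\zeta)}+e^{-cA}\,\rms\T_\nu,\label{eq:L2}\\
\rms\T_{\nu,h}&\le(1+o(1))\,\rms\T_\nu.\label{eq:L3}
\end{align}
\end{theorem}

\begin{proof}
Equation \eqref{eq:L1} follows from Theorem \ref{thm:est}. Constants below depend only on $\zeta_0$ and $a$, and $I(\zeta)\asymp1/A$. Let $B(w)=w^\nu e^{-h\log^2w}$ and $W=\zeta V_2/V_1$. By Lemma \ref{lem:iso},
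\[
\rms\T_{\nu,h}=\|\Xi\|_2,\qquad\Xi=(1-\zeta)\,m_B(W)/V_1-1 .
\]
Put $d=(1-\zeta_0)/4$ and $\mathcal E=\{|Z_1|,|Z_2|\le d\}$. On $\mathcal E$ we have $|W|\le\zeta_1:=\zeta_0(1+d)/(1-d)<1$. By \eqref{eq:mom} and Cauchy--Schwarz there is $c_0>0$ with
\begin{equation}\label{eq:tail}
\ev\big[(1+|V_1|^{-1})^2;\mathcal E^c\big]\le Ce^{-c_0A}.
\end{equation}
Choose $\delta,\eta\in(0,1)$ with $e^{-\delta}>\zeta_1$, $\delta+2\pi^2\eta<c_0$ and $16\eta\le a$. The event $\mathcal A=\{|\log|W||<\delta\}$ is contained in $\mathcal E^c$.

\emph{(1) The event $\mathcal A$.} For $|\log|w||\le\delta$ we have $|B(w)|\le e^{\nu\delta+h\pi^2}$. Hence $|m_B(w)|\le Ce^{\nu\delta+h\pi^2}$ there, by the maximum principle when $|\log w|\le\delta$ and directly otherwise. Since $2\nu\le A$, \eqref{eq:tail} gives $\ev[|\Xi|^2;\mathcal A]\le Ce^{-cA}$.

\emph{(2) The main term.} Off $\mathcal A$ we have $|1-W|\ge c(1+|W|)$. Write $\Xi=\Xi_0-\Xi_1$ there, with
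\[
\Xi_0=\frac{1-\zeta}{V_1(1-W)}-1,\qquad\Xi_1=\frac{(1-\zeta)B(W)}{V_1(1-W)} .
\]
Let $\Delta=(Z_1-\zeta Z_2)/(1-\zeta)$, so that $\Xi_0=-\Delta/(1+\Delta)$. On $\mathcal E$ we have $|\Delta|\le1/2$, and so $|\Xi_0|^2\le|\Delta|^2+6|\Delta|^3$. On $\mathcal E^c\setminus\mathcal A$ we have $|\Xi_0|\le C(1+|V_1|^{-1})$. By \eqref{eq:mom} and \eqref{eq:tail},
\[
\ev[|\Xi_0|^2;\mathcal A^c]\le I(\zeta)+O(A^{-3/2}).
\]

\emph{(3) The remaining term.} Off $\mathcal A$, with $\psi=\arg W$,
\[
|\Xi_1|^2\le Ce^{-2h\delta^2}e^{2h\psi^2}H,\qquad H=\frac{|W|^{2\nu}}{(|V_1|+\zeta|V_2|)^2}.
\]
Write $V_j=2U_j\cos\phi_j\,e^{i\phi_j}$ with $0<U_j<1$ and $|\phi_j|<\pi/2$. The joint density of $(U_j,\phi_j)$ is proportional to $u^{\alpha_j-1}(1-u)^{\alpha_j-2}\cos^{2\alpha_j-2}\phi$, so all four variables are independent. Let $H_0$ be the function of $(U_1,U_2)$ obtained from $H$ by setting $\phi_1=\phi_2=0$. Since $0\le2\nu<\alpha_1$,
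\[
H_0\cos^{\alpha_1}\phi_2\le H\le H_0\,(\cos\phi_1)^{-\alpha_1-2}(\cos\phi_2)^{-2}.
\]
Also $\psi=\phi_2-\phi_1$ and $\cos\phi\le e^{-\phi^2/2}$, so
\[
e^{2h\psi^2}\le(\cos\phi_1\cos\phi_2)^{-8h},\qquad8h\le\tfrac12\min(\alpha_1,\alpha_2).
\]
All the resulting angular integrals have the form $\int_{-\pi/2}^{\pi/2}\cos^n\phi\dd\phi$ with $n\asymp A$, and each is $\asymp A^{-1/2}$. Therefore
\[
\ev[e^{2h\psi^2}H]\le C\,\ev H_0\le C\,\ev H .
\]
Finally,
\[
H\le\frac2{|V_1|^2}\left(\left|\frac{1-W^\nu}{1-W}\right|^2+1\right).
\]
Lemma \ref{lem:iso}, applied to $\T_\nu$, now gives $(\ev H)^{1/2}\le C(1+\rms\T_\nu)$. Steps (1)--(3) and the triangle inequality prove \eqref{eq:L2}.

\emph{(4) A lower bound for $\T_\nu$.} To deduce \eqref{eq:L3} it suffices to show $(\rms\T_\nu)^2\ge(1-o(1))I(\zeta)$. This is clear if $\zeta^{2\nu}\ge I(\zeta)$. Otherwise $\zeta^\nu=O(A^{-1/2})$ and $\nu\zeta^\nu\le\zeta^{\nu/2}\,\nu\zeta_0^{\nu/2}=O(A^{-1/4})$. The two linear coefficients in \eqref{eq:parseval} for $\T_\nu/\tau-1$ are
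\[
c_{10}=\nu\zeta^\nu-\frac{1-\zeta^\nu}{1-\zeta},\qquad c_{01}=\frac{\zeta(1-\zeta^\nu)}{1-\zeta}-\nu\zeta^\nu .
\]
They contribute $c_{10}^2/\alpha_1+c_{01}^2/\alpha_2=I(\zeta)+O(A^{-5/4})$.
\end{proof}

\section{The power bias profile}

We now fix the sample sizes and ask what the guarantee $\arb T(\zeta)\le\zeta^\nu$ must cost as $\nu$ grows. The key is an extremal problem that does not involve $\alpha_1$ or $\alpha_2$.

\begin{lemma}\label{lem:four}
Let $\mathcal M(\nu)$ be the infimum of $\sup_\Omega|B|$ over bias functions with $|B(\zeta)|\le\zeta^\nu$ on $(0,1)$. There are absolute constants $c,C>0$ such that, for all large $\nu$,
\[
4^\nu e^{c\nu^{1/3}}\le\mathcal M(\nu)\le4^\nu e^{C\nu^{1/3}}.
\]
\end{lemma}

\begin{proof}
\emph{(1) Upper bound.} Let $L=\nu^{2/3}$. On $0<\Re s\le\nu$ define
\[
\Lambda(s)=2\int_0^s\log\sin\frac{\pi v}{2\nu}\dd v,\qquad q(s)=\left(1+\frac{\nu-s}L\right)^{-4}.
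\]
The sine has positive real part here, and both functions extend continuously to $\Re s=0$. The argument of the sine is zero or has the sign of $\Im v$. Integrating vertically gives $\Re\Lambda(s)\le\Lambda(\Re s)\le0$ and
\[
\Re\Lambda(iy)=-\pi|y|,\qquad\Lambda(\nu+iy)=-\nu\log4+i\chi(y),
\]
where $\chi$ is real and
\[
0\le\chi'(y)=2\log\cosh\frac{\pi y}{2\nu}\le\left(\frac{\pi y}{2\nu}\right)^2 .
\]
Also $|q(s)|\le(1+(\Im s)^2/L^2)^{-2}$. Hence
\[
\Phi(t)=\int_{\mathbb R}e^{iyt+\Lambda(iy)}q(iy)\dd y
\]
is holomorphic on $|\Im t|<\pi$, bounded there by $\pi L/2$, and real for real $t$. For real $t$ we may move the contour to $\Re s=\nu$, which gives
\[
\Phi(t)=4^{-\nu}e^{\nu t}G(t),\qquad G(t)=\int_{\mathbb R}\frac{e^{iyt+i\chi(y)}}{(1-iy/L)^4}\dd y .
\]
Integration by parts yields $|tG(t)|\le C(1+L^3/\nu^2)=:C_1$, an absolute constant. Let $|G|$ attain its maximum $G_*$ at $t_*$. By Plancherel's theorem,
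\[
cL=\int_{\mathbb R}G^2\dd t\le\int_{\mathbb R}\min(G_*^2,C_1^2/t^2)\dd t=4C_1G_* .
\]
Thus $G_*\ge cL$ and $|t_*|\le C_1/G_*\le C/L$.

Set $B(w)=\Phi(t_*+\log w)/\Phi(t_*)$. This is a bias function, and for every $\zeta>0$,
\[
|B(\zeta)|=\zeta^\nu\,|G(t_*+\log\zeta)|/G_*\le\zeta^\nu .
\]
Finally $\sup_\Omega|B|\le C\,4^\nu e^{\nu|t_*|}\le4^\nu e^{C\nu^{1/3}}$.

\emph{(2) Lower bound.} Suppose no $c$ works. Then along a sequence $\nu\to\infty$ there are admissible $B$ with $\sup|B|\le4^\nu e^E$, where $0\le E=o(\nu^{1/3})$. The function $f(\theta)=B(\sec^2\theta)$ is even and holomorphic on $|\Re\theta|<\pi/2$. Define
\[
\Psi(\theta)=\int_0^\theta2\left(1-\frac{2v}\pi\right)\tan v\dd v=-2\log\cos\theta-\frac4\pi\int_0^\theta v\tan v\dd v .
\]
The first integrand has no pole at $\pi/2$. So $\Psi$ is holomorphic on the closed strip $0\le\Re\theta\le\pi/2$, where it is $O(1+|\theta|^2)$.

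The second expression shows that $\Re\Psi(iy)=\log\operatorname{sech}^2y$. On the right edge $\Psi'$ is real, so there
\[
\Re\Psi=\Psi(\pi/2)=\frac4\pi\int_0^{\pi/2}u\cot u\dd u=\log4 .
\]
By Phragm\'en--Lindel\"of, the function
\[
f(\theta)\,e^{-\nu\Psi(\theta)-2E\theta/\pi}
=f(\theta)\cos^{2\nu}\theta\,\exp\left(\frac{4\nu}\pi\int_0^\theta v\tan v\dd v-\frac{2E\theta}\pi\right)
\]
has modulus at most $1$ on $0\le\Re\theta<\pi/2$.

Put $\theta=\nu^{-1/3}\xi$. The last exponential converges locally uniformly to $e^{4\xi^3/(3\pi)}$. The functions $f(\theta)\cos^{2\nu}\theta$ are therefore locally uniformly bounded for $\Re\xi\ge0$, and by evenness for all $\xi$. A subsequence converges to an even entire function $f_\infty$ with $f_\infty(0)=1$. Moreover $H(\xi)=f_\infty(\xi)e^{4\xi^3/(3\pi)}$ satisfies $|H|\le1$ on $\Re\xi\ge0$.

Since $f_\infty$ is even, $H$ is not constant and $H'(0)=0$. So $H(\xi)=1+b\xi^j+\cdots$ with $b\ne0$ and $j\ge2$. On some ray of the closed right half-plane $b\xi^j$ is positive, and there $|H|>1$ near the origin. This is a contradiction.
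\end{proof}

\begin{theorem}\label{thm:power}
Fix $\alpha_1>2$, $\alpha_2>1$ and $\zeta_*\in(0,1)$. Let $\mathcal R_{\rm pow}(\nu)$ be the infimum of $\rms T(\zeta_*)$ over all estimators with $\arb T(\zeta)\le\zeta^\nu$ on $(0,1)$. There are absolute constants $c,C>0$ such that, for all sufficiently large $\nu$,
\[
4^\nu e^{c\nu^{1/3}}\le\mathcal R_{\rm pow}(\nu)\le4^\nu e^{C\nu^{1/3}}.
\]
A single estimator attains the upper bound at all $\zeta_*\in(0,1)$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas \ref{lem:four} and \ref{lem:red}(i). For the lower bound, take an admissible $T$ with $\rms T(\zeta_*)<\infty$, and let $B$ be given by Lemma \ref{lem:red}(ii). The function
\begin{equation}\label{eq:J}
J(w)=\frac{4\sqrt w}{(1+\sqrt w)^2}
\end{equation}
has no zeros in $\Omega$. It satisfies $J(1)=1$, $0<J\le1$ on $(0,\infty)$, and $|J(w)|^2\le16/(r+1/r)$. Hence $B_1(w)=B(w^{1-1/\nu})J(w)^A$ is a bias function with $|B_1(\zeta)|\le\zeta^{\nu-1}$ on $(0,1)$. By Lemma \ref{lem:red}(iii),
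\[
\mathcal M(\nu-1)\le\sup_\Omega|B_1|\le C'\nu^A\,(2+\rms T(\zeta_*)),
\]
where $C'$ depends only on $\alpha_1,\alpha_2,\zeta_*$. Apply Lemma \ref{lem:four}, and halve $c$ to absorb the factor $C'\nu^A$.
\end{proof}

\section{The constant bias profile}

Suppose the illumination is known to be high enough that $\zeta\le\zeta_0<1$. A natural requirement is then a relative bias of at most $\varepsilon$ on $(0,\zeta_0]$. No $\T_\nu$ with $2\nu<\alpha_1$ meets it once $\varepsilon\le\zeta_0^{\alpha_1/2}$.

Fix $\zeta_*\in(0,1)$ and let $\theta_0=\arccos\sqrt{\zeta_0}$. For real $y\ne0$ put $r_y=\zeta_0/\sinh^2y$ and, with $K$ as in Lemma \ref{lem:weight},
\begin{gather*}
p(y)=\frac{\sqrt{\zeta_0(1-\zeta_0)}}{2\theta_0(\zeta_0+\sinh^2y)},\qquad
\omega(y)=\frac{K(1-\zeta_*)^2\,|2\coth y|^{2\gamma+1}}{(1+r_y)^2}\,\frac{(r_y/\zeta_*)^{\alpha_2}}{(1+r_y/\zeta_*)^\gamma},\\
S=\exp\int_{\mathbb R}p(y)\log\frac{\omega(y)}{p(y)}\dd y .
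\end{gather*}
Here $p$ is the density $p_{\pi/2}$ of \eqref{eq:poisson}, and $0<S<\infty$.

\begin{theorem}\label{thm:flat}
Fix $\alpha_1>2$, $\alpha_2>1$ and $\zeta_0,\zeta_*\in(0,1)$. Let $\mathcal R_{\rm con}(\varepsilon)$ be the infimum of $\rms T(\zeta_*)$ over all estimators with $\arb T\le\varepsilon$ on $(0,\zeta_0]$. As $\varepsilon\to0$,
\[
\mathcal R_{\rm con}(\varepsilon)\sim\sqrt{\Gamma(2\gamma)\,S}\;
\left(\frac{\theta_0}{2\log(1/\varepsilon)}\right)^{\gamma}
\left(\frac2\varepsilon\right)^{\arcsin\sqrt{\zeta_0}\,/\arccos\sqrt{\zeta_0}} .
\]
The same order of magnitude is attainable uniformly in $\zeta_*\in(0,1)$ by a single estimator for each $\varepsilon$.
\end{theorem}

\begin{proof}
The claimed expression tends to infinity, and $\rms T$ differs from $\N_\zeta(B)$ by at most $1$ in Lemma \ref{lem:red}(i). By that lemma, it suffices to prove the lower bound for $\N_{\zeta_*}(B)$ over bias functions with $|B|\le\varepsilon$ on $(0,\zeta_0]$, and to approach it with bounded ones.

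\emph{(1) Change of variables.} Put
\[
w=\zeta_0\sec^2\theta,\qquad\theta=x+iy,\qquad\delta=\pi/2-x .
\]
This maps $|x|<\pi/2$ onto $\Omega$ with fibres $\{\pm\theta\}$. Holomorphic functions $B$ on $\Omega$ thus correspond to even holomorphic functions $f(\theta)=B(w)$ on the strip. The imaginary axis is mapped onto $(0,\zeta_0]$, and $\theta_0$ is mapped to $1$. For $0<x<\pi/2$,
\begin{equation}\label{eq:geo}
\begin{gathered}
r=\frac{\zeta_0}{\cos^2x+\sinh^2y},\qquad|\tan\theta|^2=\frac{\sin^2x+\sinh^2y}{\cos^2x+\sinh^2y},\\
\tan\frac{|\psi|}2=\tan x\tanh|y|,\qquad|\sin\psi|=\frac{\sin2x\,\cosh y\,|\sinh y|}{\cos^2x+\sinh^2y}.
\end{gathered}
\end{equation}
Since $\mathrm d\log w/\mathrm d\theta=2\tan\theta$, Lemma \ref{lem:weight} gives
\[
\N_{\zeta_*}(B)^2=\iint_{0<x<\pi/2}|1-f|^2Q\dd x\dd y,\qquad
Q=\frac{4(1-\zeta_*)^2|\tan\theta|^2}{|1-w|^2}\,\rho(r/\zeta_*,\psi).
\]
Let $Q_0\le Q$ be the same weight with $\rho_0$ in place of $\rho$. For fixed $y\ne0$ we have $|\psi|\to\pi$ as $\delta\to0$, and \eqref{eq:geo} gives
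\begin{equation}\label{eq:Qlim}
Q\sim Q_0\sim\delta^{2\gamma-1}\omega(y).
\end{equation}
Fix $x_1$ with $\max(\theta_0,\pi/4)<x_1<\pi/2$. For $x\ge x_1$ we have $|1-w|\ge c$, so
\begin{equation}\label{eq:mass}
\iint_{x_1<x<\pi/2}Q\dd x\dd y\le C\,\ev|V_1|^{-2}<\infty .
\end{equation}

\emph{(2) Lower bound.} We may assume $\N_{\zeta_*}(B)<\infty$. Let $\mathfrak g(\xi)=\log|\xi+\sqrt{\xi^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$, extended by zero to $[-1,1]$. It is continuous and subharmonic on $\mathbb C$, and $\mathfrak g(\xi)\le\log(1+2|\xi|)$.

Since $f$ is real and bounded by $\varepsilon$ on the imaginary axis, the subharmonic function $v=\mathfrak g(f/\varepsilon)$ vanishes there. By Lemma \ref{lem:red}(iii) and \eqref{eq:geo}, $v=O(1+|y|)$ on every strip $0\le\Re\theta\le x$ with $x<\pi/2$. Put $N=\theta_0^{-1}\operatorname{arcosh}(1/\varepsilon)$, so that $v(\theta_0)=N\theta_0$. Then \eqref{eq:poisson} gives, for $x_1<x<\pi/2$,
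\[
Nx+\log\frac\varepsilon2\le\int_{\mathbb R}\log\left(|f(x+iy)|+\frac\varepsilon2\right)p_x(y)\dd y .
\]
Jensen's inequality turns this into
\begin{equation}\label{eq:jensen}
\int_{\mathbb R}\left(|f|+\frac\varepsilon2\right)^2Q_0\dd y\ge\frac{\varepsilon^2}4e^{2Nx}S(x),\qquad
S(x)=\exp\int_{\mathbb R}p_x\log\frac{Q_0}{p_x}\dd y .
\end{equation}
Uniformly in $x_1<x<\pi/2$ we have $p_x\le Ce^{-2|y|}$ and, by \eqref{eq:geo},
\[
|\log p_x|+|\log(\delta^{1-2\gamma}Q_0)|\le C\big(1+|y|+\big|\log|y|\big|\big).
\]
Dominated convergence and \eqref{eq:Qlim} give $S(x)\sim\delta^{2\gamma-1}S$ as $\delta\to0$.

Integrate \eqref{eq:jensen} over $x_1<x<\pi/2$, using $|f|+\varepsilon/2\le|1-f|+2$ and \eqref{eq:mass}. With $C$ and the $o(1)$ term independent of $B$, we get
\begin{equation}\label{eq:target}
(\N_{\zeta_*}(B)+C)^2\ge(1+o(1))\,\frac{\varepsilon^2}4\,e^{\pi N}\,\frac{\Gamma(2\gamma)}{(2N)^{2\gamma}}\,S .
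\end{equation}
Now $e^{\pi N}\sim(2/\varepsilon)^{\pi/\theta_0}$ and $N\sim\theta_0^{-1}\log(1/\varepsilon)$. Since $\pi/(2\theta_0)-1=\arcsin\sqrt{\zeta_0}/\arccos\sqrt{\zeta_0}$, this is the required bound.

\emph{(3) Construction.} Let $u=\frac12\log(p/\omega)$. This function is even, and $|u(y)|\le C\log(r_y+1/r_y)$. Let $U$ be the Poisson integral on $|x|<\pi/2$ of the boundary values $\pm u(y)$ on $x=\pm\pi/2$. It is odd in $x$ and even in $y$. Hence $U=\Re\Theta$ for an odd holomorphic function $\Theta$ that is real on the real axis and imaginary on the imaginary axis. At $\theta_0$ the Poisson kernels of the two edges differ by $(2\theta_0/\pi)p$, so
\begin{equation}\label{eq:Theta}
\Theta(\theta_0)=-\frac{\theta_0}\pi\log S .
\end{equation}
With $J$ as in \eqref{eq:J}, the function $\log(4/|J(w)|)$ is positive, harmonic in $\theta$, and comparable to $\log(r+1/r)$. A positive harmonic function dominates the Poisson integral of its boundary values. Therefore $|U|\le k_0\log(r+1/r)$ for some $k_0$.

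Put $j=\gamma+1$. For a fixed $\eta>0$ let
\[
D(w)=\big((1+\eta\sqrt w)(1+\eta/\sqrt w)\big)^{-2(k_0+j)}.
\]
Then $|D|\le1$ and $|D|\le C(r+1/r)^{-k_0-j}$; from here on, constants may depend on $\eta$. Define
\[
f(\theta)=\varepsilon\,D(w)\cosh\big(N\theta+\Theta(\theta)\big),
\]
where $N$ is now the larger solution of $f(\theta_0)=1$. By \eqref{eq:Theta}, as $\varepsilon\to0$,
\begin{equation}\label{eq:N}
e^{\pi N}\sim S\left(\frac2{\varepsilon D(1)}\right)^{\pi/\theta_0}.
\end{equation}
The function $f$ is even, real on the real axis, and bounded by $\varepsilon$ on the imaginary axis. For $0\le x<\pi/2$ it satisfies
\begin{equation}\label{eq:fbound}
|f|\le C\varepsilon e^{Nx}(r+1/r)^{-j}.
\end{equation}
It therefore defines a bounded bias function $B$ with $|B|\le\varepsilon$ on $(0,\zeta_0]$.

\emph{(4) The norm of the construction.} Let $\mathcal S=\frac14\varepsilon^2e^{\pi N}N^{-2\gamma}$, which tends to infinity. We split the integral for $\N_{\zeta_*}(B)^2$ into three regions.

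On $0<x\le x_1$, \eqref{eq:fbound} and the maximum principle near $w=1$ give $|m_B|\le C(1+\varepsilon e^{Nx_1})$. This region contributes $o(\mathcal S)$. On the other two regions, \eqref{eq:mass} lets us replace $|1-f|$ by $|f|$, which changes the norm by $O(1)$.

On $x>x_1$, $|\psi|\le\pi/2$, equation \eqref{eq:geo} gives $\tanh|y|\le\tan\delta\le\cot x_1<1$. Hence $1/r\le C\delta^2$, and
\[
|f|\le C\varepsilon e^{\pi N/2}e^{-N\delta}\delta^{2j}\le C\varepsilon e^{\pi N/2}N^{-2j}.
\]
By \eqref{eq:mass} this region also contributes $o(\mathcal S)$.

On $x>x_1$, $|\psi|>\pi/2$, we have $Q\le2^\gamma Q_0$. By \eqref{eq:geo}, $|\tan\theta|^2\le1+r/\zeta_0$ and $|\sin\psi|\le2\delta(1+r/\zeta_0)$. Also $t^{\alpha_2}(1+t)^{-\gamma}\le1$ for $t>0$, because $\alpha_1>2$. Together with \eqref{eq:fbound} and $r+1/r\ge ce^{2|y|}$, these bounds give
\begin{equation}\label{eq:dom}
|f|^2Q\le C\varepsilon^2e^{\pi N}e^{-2N\delta}\delta^{2\gamma-1}e^{-4|y|}.
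\end{equation}
Substitute $\delta=s/N$. For fixed $s>0$ and $y\ne0$,
\[
|f|^2\le(1+o(1))\,\tfrac14\varepsilon^2e^{\pi N}e^{-2s}e^{2u(y)} .
\]
Since $e^{2u}\omega=p$, \eqref{eq:Qlim} and the domination \eqref{eq:dom} yield
\[
\limsup_{\varepsilon\to0}\frac{\N_{\zeta_*}(B)^2}{\mathcal S}\le\int_0^\infty e^{-2s}s^{2\gamma-1}\dd s\int_{\mathbb R}p\dd y=\frac{\Gamma(2\gamma)}{2^{2\gamma}} .
\]
By \eqref{eq:N}, this matches \eqref{eq:target} up to the factor $D(1)^{-\pi/\theta_0}$. That factor tends to $1$ as $\eta\to0$, which proves the asymptotic formula.

For the last assertion, keep $\Theta$ and $\eta$ fixed, and replace $\zeta_*$ in $Q$ by any $\zeta\in(0,1)$. The bounds \eqref{eq:mass} and \eqref{eq:dom}, and those for the first two regions, hold uniformly in $\zeta$. Thus $\sup_\zeta\N_\zeta(B)^2=O(\mathcal S)$.
\end{proof}

\chapter{Application to Conversion Gain Estimation}\label{ch:gain}

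Let $\bar P$ be the difference of the illuminated and dark sample means. Under the normal model it is independent of $(Y_1,Y_2)$ and has mean $\mu_{\mathrm p}=g/\tau$. Its squared coefficient of variation is
\[
v=\frac{\zeta}{\kappa_2g^2(1-\zeta)^2}\left(\frac1{n_1}+\frac\zeta{n_2}\right).
\]
The gain estimator of \cite{H21} is $\G_\nu=\bar P\,\T_\nu$. We replace it by $\G_{\nu,h}=\bar P\,\T_{\nu,h}$.

\begin{corollary}
Let $n_1,n_2\ge2$ and $n_1+n_2\ge7$. For every real $\nu$ and every $h>0$, the estimator $\G_{\nu,h}$ has finite variance and
\[
\ev\G_{\nu,h}=(1-\zeta^\nu e^{-h\log^2\zeta})\,g .
\]
In the setting of Theorem \ref{thm:large}, with $\kappa_2g^2$ bounded away from zero,
\[
\ev(\G_{\nu,h}-g)^2\le(1+o(1))\,\ev(\G_\nu-g)^2
\]
uniformly in $\nu$ and $\zeta$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:est} and independence. If $\ev T=(1-b)\tau$ and $\ev(T/\tau-1)^2=R^2$, then
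\[
\ev(\bar PT/g-1)^2=v+(1+v)R^2-2vb .
\]
Here $|2vb|\le2vR\le\sqrt v\,(v+R^2)$ and $v=O(1/A)$. The right side is therefore $(1+o(1))(v+R^2)$ for both estimators, and \eqref{eq:L3} finishes the proof.
\end{proof}

\chapter{Conclusions}

The reciprocal difference of two normal variances has no unbiased estimator. Even so, on any range $\zeta\le\zeta_0<1$ its bias can be made arbitrarily small at fixed sample sizes with finite variance. The explicit estimator $\T_{\nu,h}$ achieves this. In large samples it improves on the bias of $\T_\nu$ by an exponential factor at no first-order cost, and the improvement carries over to the conversion gain.

At fixed sample sizes, very small bias is expensive for every estimator. The profile $\zeta^\nu$ costs a relative error of $4^\nu e^{\Theta(\nu^{1/3})}$. A constant tolerance $\varepsilon$ costs a power of $1/\varepsilon$ that depends on $\zeta_0$ alone; the sample sizes enter only through the logarithmic factor and the constant.

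Theorems \ref{thm:power} and \ref{thm:flat} assume $n_1\ge6$ and $n_2\ge4$. We have not determined the coefficient of $\nu^{1/3}$ in Theorem \ref{thm:power}, or the largest admissible $\eta$ in Theorem \ref{thm:large}.

\chapter{Appendix}
\renewcommand{\thesection}{\Alph{section}}

\section{The weight $\rho$}\label{app:weight}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
The density of $V_i$ with respect to area is
\[
f_i(v)=\frac{\alpha_i-1}\pi\,|v|^{2\alpha_i-4}\big(2\Re(1/v)-1\big)^{\alpha_i-2},\qquad\Re(1/v)>\tfrac12 .
\]
The Jacobian of $V_2=wV_1$ cancels the factor $|V_1|^{-2}$. Hence $\rho(r,\psi)$ is $r^2$ times the area integral of $f_1(v)f_2(wv)$.

Put $\lambda=1/v$, $x=2\Re\lambda$ and $y=2\Re(\lambda/w)$. The area element in $v$ is $|\lambda|^{-4}$ times that in $\lambda$. The latter is $r\dd x\dd y/(4|\sin\psi|)$, and $|\lambda|=|x-rye^{i\psi}|/(2|\sin\psi|)$. Thus
\begin{multline*}
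\rho=\frac{2^{2\gamma-2}(\alpha_1-1)(\alpha_2-1)}{\pi^2}\,|\sin\psi|^{2\gamma-1}r^{2\alpha_2-1}\\
\times\int_1^\infty\!\!\int_1^\infty\frac{(x-1)^{\alpha_1-2}(y-1)^{\alpha_2-2}}{|x-rye^{i\psi}|^{2\gamma}}\dd x\dd y .
\end{multline*}
Both bounds now follow from
\[
(x+ry)\,|\sin(\psi/2)|\le|x-rye^{i\psi}|\le x+ry
\]
and Dirichlet's integral
\[
\int_1^\infty\!\!\int_1^\infty\frac{(x-1)^{\alpha_1-2}(y-1)^{\alpha_2-2}}{(x+ry)^{2\gamma}}\dd x\dd y
=\frac{\Gamma(\alpha_1-1)\Gamma(\alpha_2-1)\Gamma(\gamma)}{\Gamma(2\gamma)\,r^{\alpha_2-1}(1+r)^\gamma}.\qedhere
\]
\end{proof}

\end{document}
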